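# Worst-Case Limits of Stackelberg Routing in Mixed-Autonomy Networks with Polynomial Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autonomous cars take up less road than human-driven cars, and a central planner can choose their routes. We ask how close to the social optimum the planner can be sure to bring a network whose human drivers respond selfishly. We consider networks with many origin/destination (O/D) pairs and polynomial latencies of degree at most $d$, in which an autonomous car adds between $\mu$ and $1$ times the load of a human-driven car. When every O/D pair has autonomy fraction $\alpha$, we prove that the best achievable worst-case price of anarchy has order
$$\min\Big\{(1-\alpha)^{-(d+1)},\ \mu^{-d/(d+1)},\ \big(1+\tfrac{1-\alpha}{\mu}\big)^d\Big\},$$
with constants depending only on $d$. We determine it asymptotically as $\mu\to0$, uniformly in $\alpha$. We determine it exactly when $\alpha\le1/2$ and $\mu\ge(d+1)^{-1/d}$, and also for networks with a common load ratio $\mu$ when $\alpha\le1/(1+\mu^{1/3})$. When the autonomy fractions are unrestricted, we find the exact value for every $\mu$ and show that fixed link weights attain it without a planner. In contrast, for fixed $\alpha$ and $\mu\to0$, the previously proposed SCALE strategy can be unboundedly worse than no control at all.

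## I. Introduction

Roads will be shared by human-driven and autonomous cars for a long time. Since autonomous cars can follow at short headways, they raise the capacity of the links they use. Selfish route choice can waste much of this gain. The price of anarchy can grow without bound as the two vehicle classes become more different [2], [3], and adding autonomous cars can even increase the total delay [4].

One remedy is Stackelberg routing, in which a planner routes the autonomous cars and the human drivers react. This has been studied at length for a single class of vehicles [5]–[8], and for mixed autonomy on parallel roads [9]. Altruistic autonomous cars without a capacity advantage are treated in [10]. Kolarich and Mehr [1] extended the SCALE strategy to mixed-autonomy networks of arbitrary geometry with affine latencies. Their bound on its price of anarchy decreases with the autonomy fraction, and it is infinite when platooning is sufficiently effective. They asked about tightness and about nonlinear latencies. Behind these questions lies a more basic one: how much efficiency can *any* routing of the autonomous cars guarantee?

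In this paper, we study that question for polynomial latencies of degree at most $d$. We prove lower bounds against every strategy and match them with strategies obtained from convex programs. Let $\mu$ be the smallest ratio between the loads of an autonomous and a human-driven car.

- For unrestricted autonomy fractions, we find the exact guarantee (Theorem 1). For affine latencies it is $1+1/(\mu+2\sqrt\mu)$. It is attained when autonomous cars follow shortest paths under fixed link weights that do not depend on the demand.
- For a common autonomy fraction $\alpha$, we find the exact guarantee in two ranges (Theorem 2). The first is $\alpha\le1/(1+\mu^{1/3})$, when all links have the same load ratio. The second is $\alpha\le1/2$ and $\mu\ge(d+1)^{-1/d}$, when the ratios may vary.
- For every common fraction $\alpha$ and varying ratios, we find the guarantee within a factor $1+o(1)$ as $\mu\to0$, and within a constant depending on $d$ for all $\mu$ (Theorem 3 and Corollary 1).

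The resulting picture differs from the one suggested by [1]. At every fixed $\alpha$, the best guarantee is bounded independently of $\mu$, while SCALE can be unboundedly worse than selfish routing. For small $\mu$, the ratio to the optimum is worst late in the transition to autonomy, when few human drivers remain.

Section II defines the game. Section III recalls earlier results and outlines our approach. Section IV contains the results and their proofs, and Section V lists what remains open.

## II. Mixed-Autonomy Routing Games

A network is a finite directed graph with links $l$ and O/D pairs $w$. Pair $w$ has demand $r_w>0$, of which a fixed fraction $\alpha_w\in[0,1]$ is autonomous. Flows $f^a$ and $f^h$ are feasible if they route $\alpha_wr_w$ and $(1-\alpha_w)r_w$, respectively, for every $w$.

Fix an integer $d\ge1$. The latency of link $l$ is
$$e_l(f^a_l,f^h_l)=q_l(\mu_lf^a_l+f^h_l),\qquad q_l(z)=\sum_{j=0}^dc_{lj}z^j,\quad c_{lj}\ge0. \tag{1}$$
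We call $\mu_lf^a_l+f^h_l$ the *load* and $\mu_l\in(0,1]$ the *degree of asymmetry*. The case $d=1$ is the model of [1], and $d=4$ includes the standard Bureau of Public Roads (BPR) functions. Writing $\langle f,e\rangle=\sum_lf_le_l$, the social cost is $C(f^a,f^h)=\langle f^a+f^h,e\rangle$. Its minimum $C^{\rm opt}$ is assumed positive.

**Definition 1.** A *Stackelberg strategy* is a feasible autonomous flow $s$. A feasible human flow $t$ is *induced* by $s$ if it uses only shortest paths under the latencies $e=e(s,t)$. Equivalently,
$$\langle t,e\rangle\le\langle f^h,e\rangle\quad\text{for every feasible }f^h. \tag{2}$$
We call such a pair $(s,t)$ an *outcome*.

Induced flows exist, since they minimize the convex function $\sum_l\int_0^{t_l}e_l(s_l,y)\,dy$. The planner cannot move autonomous demand between O/D pairs. For a common fraction, these are the weak strategies of [1], which include SCALE.

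**Definition 2.** The *optimal Stackelberg price of anarchy* of an instance is $\mathrm{PoA}^*=\inf C(s,t)/C^{\rm opt}$, with the infimum over all outcomes. For $\alpha\in(0,1)$ and $\mu\in(0,1]$, we denote its supremum by

- $\rho(\alpha,\mu)$, over instances with all $\alpha_w=\alpha$ and all $\mu_l\in[\mu,1]$;
- $\rho^{\rm hom}(\alpha,\mu)$, over instances with all $\alpha_w=\alpha$ and all $\mu_l=\mu$, the homogeneous networks of [4];
- $\rho^{\rm any}(\mu)$, over instances with arbitrary $\alpha_w$ and all $\mu_l\in[\mu,1]$.

Unlike [1], we allow constant latencies. This does not change the suprema. If a vanishing slope is added to each link, the optimal costs converge and limits of outcomes are outcomes.

Throughout, all $\mu_l\ge\mu$, and
$$\varepsilon:=1-\alpha,\qquad \tau:=\mu^{d/(d+1)}.$$
The symbol $\asymp$ denotes equality up to positive factors depending only on $d$.

## III. Prior Work

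Let $\xi=d(d+1)^{-(d+1)/d}$. With a single class of selfish vehicles, the worst-case price of anarchy is $1/(1-\xi)$ [13]. With two selfish classes and BPR latencies, it is at most $\mu^{-d}/(1-\xi)$ [3]. A two-link affine example with ratio of order $\mu^{-1/2}$ appears in [2].

For a single class with affine latencies, the optimal Stackelberg guarantee on parallel links is $4/(3+\alpha)$ [5]. In general networks, SCALE routes an $\alpha$ fraction of an optimal flow and guarantees [6], [8]
$$\frac{(1+\sqrt\varepsilon)^2}{1+2\sqrt\varepsilon}. \tag{3}$$
Lower bounds for SCALE on generalized Braess graphs are given in [8].

The mixed-autonomy SCALE strategy of [1] is $s=\alpha(f^{a*}+f^{h*})$, where $(f^{a*},f^{h*})$ minimizes the generally nonconvex cost $C$. The bound in [1] is for $d=1$. It is infinite when $\alpha\le(1-2\sqrt\mu)/(1-\mu)$. For $\mu>1/4$, it tends to $4\mu/(4\mu-1)$ as $\alpha\to0$.

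We borrow three ideas. Adding a multiple of (2) to the cost and arguing link by link follows [11] and the $\lambda$-approach of [8]. Letting a few human drivers congest a link that suits autonomous cars follows the example in [2]. Games in which routes consume resources at fractional rates are from [12].

We also use Young's inequality in the following form. For $x,X\ge0$ and $y>0$,
$$\frac{x^{d+1}}{y^d}\ge\kappa x-\lambda y,\qquad\text{where }\kappa=(d+1)X^d,\quad\lambda=dX^{d+1}. \tag{4}$$
The left side is jointly convex, and the right side is its tangent plane where $x/y=X$.

Our approach has four steps.

1. Replace the social optimum by a convex relaxation, and prove one link inequality for it.
2. Bound the cost of strategies that mix the two flows of the relaxed optimum.
3. Show that networks can simulate games with fractional rates, in a way that no strategy can exploit.
4. Match the upper bounds with small games of this kind.

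## IV. Optimal Mixed-Autonomy Stackelberg Routing

### A. Upper bounds

Define the convex function
$$R_l(a,h):=\sum_{j=0}^dc_{lj}\big(\mu_l^{j/(j+1)}a+h\big)^{j+1}.$$
Each term is the cost that its monomial would have if the link were divided optimally into one lane per class. By Hölder's inequality, $R_l(a,h)\le(a+h)e_l(a,h)$.

Let $(\hat a,\hat h)$ minimize $\sum_lR_l$ over feasible flows, and let $R$ be the minimum. Then $R\le C^{\rm opt}$.

**Definition 3.** Suppose all $\alpha_w=\alpha$. For $\theta\in[0,1]$, the *mixture strategy* is
$$s^\theta:=\theta\hat a+(1-\theta)\frac\alpha\varepsilon\hat h.$$

SCALE has this form with $\theta=\alpha$ and the true optimum in place of $(\hat a,\hat h)$.

For an outcome $(s^\theta,t)$ with latencies $e$, put $L=\langle t,e\rangle/\varepsilon$, $L_a=\langle\hat a,e\rangle/\alpha$ and $L_h=\langle\hat h,e\rangle/\varepsilon$. Since $L$ is the cost of sending the entire demand along shortest paths under $e$,
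$$L_a,L_h\ge L,\qquad C(s^\theta,t)=\alpha\theta L_a+\alpha(1-\theta)L_h+\varepsilon L. \tag{5}$$

**Proposition 1.** Let $\mu\le\mu_l\le\bar\mu\le1$. Suppose $\beta\in[0,1]$, $\gamma,\lambda\ge0$ and $P,Q\le1$ satisfy, for all $y>0$,
$$\Big(\frac{\mu}{\mu\beta+y}\Big)^d+\lambda y\ge P,\qquad\frac1{(\bar\mu\gamma+y)^d}+\lambda y\ge Q. \tag{6}$$
Let $a,h,t\ge0$, and assume that $\gamma\le\bar\mu^{-1/2}$ or $a=0$. Then
$$R_l(a,h)\ge(Pa+Qh-\lambda t)\,e_l(\beta a+\gamma h,t).$$

*Proof.* By linearity we may take $q_l(z)=z^j$. Let $z=\mu_l(\beta a+\gamma h)+t$. The claim is immediate if $j=0$, $z=0$ or $a+h=0$. Otherwise set
$$Z=\frac{\mu_l^{j/(j+1)}a+h}{z},\qquad Y=\mu_l^{1/(j+1)}Z.$$
Then $R_l(a,h)/z^j=aY^j+hZ^j$ and $z=\mu_la/Y+h/Z$. Hence $t=ay_1+hy_2$, where
$$y_1=\mu_l(1/Y-\beta),\qquad y_2=1/Z-\mu_l\gamma.$$

**Case 1.** If $Y\ge1$, then $Z\ge1$ and $aY^j+hZ^j\ge a+h$, which suffices.

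**Case 2.** If $Y<1$, then $y_1>0$. Also $y_2\ge0$: either $a=0$ and $y_2=t/h$, or $\mu_l\gamma Z\le\mu_l^{1/2}\gamma\le1$. By (6),
$$Y^j\ge Y^d=\Big(\frac{\mu_l}{\mu_l\beta+y_1}\Big)^d\ge\Big(\frac{\mu}{\mu\beta+y_1}\Big)^d\ge P-\lambda y_1.$$
Likewise $Z^j\ge Q-\lambda y_2$. This is clear if $Z\ge1$. If $Z<1$, it follows from $Z^j\ge Z^d\ge(\bar\mu\gamma+y_2)^{-d}$ and (6), by continuity when $y_2=0$. Multiplying the two bounds by $a$ and $h$ and adding proves the claim. ∎

The guarantees of the two extreme mixtures involve the functions
$$\varphi_\mu(x):=x+(1-x)\Big(\frac{\mu(1-x)}{\mu(1-x)+x}\Big)^d,\qquad\psi_\mu(\varepsilon):=\min_{0\le x\le\varepsilon}\varphi_\mu(x),$$
$$g(\alpha):=\min_{0\le v\le1}\Big[\frac{(\varepsilon v)^{d+1}}{(\varepsilon+\alpha v)^d}+\varepsilon(1-v)\Big].$$
Their orders are
$$\psi_\mu(\varepsilon)\asymp\tau+\Big(\frac\mu{\mu+\varepsilon}\Big)^d,\qquad\psi_\mu(1)\asymp\tau,\qquad g(\alpha)\asymp\varepsilon^{d+1}. \tag{7}$$

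To see this, note that $\varphi_\mu(x)\asymp x+(\mu/(\mu+x))^d$. The latter expression is at least $2^{-d}\tau$, as one checks separately for $x\ge\tau$ and $x<\tau$. For $x\le\varepsilon$, it is also at least $(\mu/(\mu+\varepsilon))^d$. Taking $x=\min\{\varepsilon,\tau\}$ gives the matching upper bound.

The expression defining $g$ is at least $\varepsilon^{d+1}(v^{d+1}+1-v)$ and equals $\varepsilon^{d+1}$ at $v=1$. It is convex, and its derivative at $v=1$ shows that
$$g(\alpha)=\varepsilon^{d+1}\quad\text{whenever }\varepsilon^d(1+d\varepsilon)\le1. \tag{8}$$

**Proposition 2.** Let $\alpha\in[0,1)$, and suppose all $\alpha_w\ge\alpha$. Every outcome of the strategy $s=\hat a$ costs at most $R/\psi_\mu(\varepsilon)$.

*Proof.* The function $\varphi_\mu$ is convex, with $\varphi_\mu(0)=\varphi_\mu(1)=1$ and $\varphi_\mu'(0)<0$. Let $A-Bx$ be its tangent at a minimizer on $[0,\varepsilon]$. Then $A\le1$, $B\ge0$ and $A-B\varepsilon=\psi_\mu(\varepsilon)$. If $\varepsilon=1$, then $B=0$.

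We check (6) with $\bar\mu=\beta=Q=1$, $\gamma=0$, $P=A$ and $\lambda=1-A+B$. The first condition follows from
$$\Big(\frac\mu{\mu+y}\Big)^d+y=(1+y)\,\varphi_\mu\Big(\frac y{1+y}\Big)\ge A(1+y)-By.$$
The second is trivial for $y\le1$. For $y>1$, since $\varphi_1\ge\varphi_\mu\ge A-B$,
$$y^{-d}+y-1=y\,\varphi_1(1-1/y)\ge(A-B)y.$$
Proposition 1 therefore gives, for all $a,h,t\ge0$,
$$R_l(a,h)+(t-h)\,e_l(a,t)\ge\big(A(a+t)-Bt\big)\,e_l(a,t). \tag{9}$$

Summing (9) at an outcome of cost $C$ and using (2), we get $R\ge AC-B\langle t,e\rangle$. In each O/D pair, the human drivers form at most an $\varepsilon$ fraction of the demand and use shortest paths. Hence $\langle t,e\rangle\le\varepsilon C$, and $R\ge\psi_\mu(\varepsilon)C$. ∎

**Proposition 3.** Suppose all $\alpha_w=\alpha$. Every outcome of $s^0$ costs at most $R/g(\alpha)$.

*Proof.* Let $v$ attain $g(\alpha)$, and note that $v>0$. Take $\kappa,\lambda$ as in (4) with $X=\varepsilon v/(\varepsilon+\alpha v)$, and put $Q=\kappa-\lambda\alpha/\varepsilon$. The derivative of the objective at $v$ is $\varepsilon(Q-1)$. Thus $Q\le1$, with equality if $v<1$, and
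$$g(\alpha)=\varepsilon vQ+\varepsilon(1-v)-\lambda\varepsilon=\varepsilon(Q-\lambda).$$
By (4), Proposition 1 applies with $a=\beta=P=0$, $\bar\mu=1$ and $\gamma=\alpha/\varepsilon$. Together with (5), it gives
$$R\ge\sum_lR_l(0,\hat h_l)\ge\varepsilon QL_h-\lambda\varepsilon L\ge g(\alpha)L_h\ge g(\alpha)\,C(s^0,t).\qquad∎$$

Choosing the better extreme guarantees a ratio of $1/\max\{g,\psi_\mu\}$. A third strategy asymptotically replaces the maximum by the sum. In it, the autonomous cars copy the routes that human drivers choose in response to $\hat a$.

**Proposition 4.** Suppose all $\alpha_w=\alpha$, and let $t$ be induced by $\hat a$. Put $C_1=C(\hat a,t)$, and let $C_2,C_3$ be the costs of outcomes of $(\alpha/\varepsilon)\hat h$ and $(\alpha/\varepsilon)t$. As $\mu,\varepsilon\to0$, uniformly over instances,
$$\min\{C_1,C_2,C_3\}\le\frac{(1+o(1))R}{\varepsilon^{d+1}+\psi_\mu(1)}.$$

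*Proof.* Let $\Delta_l=R_l(\hat a_l,\hat h_l)+(t_l-\hat h_l)e_l(\hat a_l,t_l)$. By (2), $\sum_l\Delta_l\le R$, and by (9) with $B=0$, each $\Delta_l\ge0$. Call a link *heavy* if $\mu_l>\sqrt\mu$, and *light* otherwise.

On heavy links, (9) also holds with $A=\psi_{\sqrt\mu}(1)$ and $B=0$. These links therefore contribute at most $R/\psi_{\sqrt\mu}(1)$ to $C_1$. Applying (9) to the light links and using (7),
$$\sum_{l\text{ light}}\Delta_l\ge\psi_\mu(1)\,C_1-o(R). \tag{10}$$

Next put $x=\mu_l\hat a_l+\hat h_l$ and $z=\mu_l\hat a_l+t_l$. By Young's inequality, the coefficient of $c_{lj}$ in $\Delta_l$ is at least
$$x^{j+1}+(z-x)z^j\ge\frac{jx^{j+1}+z^{j+1}}{j+1}\ge\frac{j\hat h_l^{\,j+1}+t_l^{j+1}}{j+1}.$$
In particular, $\sum_lt_lq_l(t_l)\le(d+1)R$. We also have $\sum_l\hat h_lq_l(\hat h_l)\le R$. With $H(f)=\sum_{l\text{ heavy}}c_{ld}f_l^{d+1}$, the same estimate gives
$$\sum_{l\text{ heavy}}\Delta_l\ge\frac{dH(\hat h)+H(t)}{d+1}. \tag{11}$$

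Now let $f\in\{\hat h,t\}$. Suppose $(\alpha/\varepsilon)f$ induces $t'$, with latencies $e'$ and cost $C'$. By (2),
$$\varepsilon C'\le\langle f,e'\rangle\le\big\langle(1+\sqrt\varepsilon)f-\sqrt\varepsilon\,t',\,e'\big\rangle.$$
A link contributes positively to the right side only if $t'_l\le2f_l/\sqrt\varepsilon$. Its load is then at most $(\mu_l+2\sqrt\varepsilon)f_l/\varepsilon$. Hence
$$\varepsilon^{d+1}C'\le(1+\sqrt\varepsilon)\sum_{l,j}c_{lj}\,\varepsilon^{d-j}(\mu_l+2\sqrt\varepsilon)^jf_l^{j+1}\le H(f)+o(R).$$
Adding (10) and (11) now yields
$$(1+o(1))R\ge\psi_\mu(1)\,C_1+\varepsilon^{d+1}\,\frac{dC_2+C_3}{d+1}.\qquad∎$$

### B. Lower bounds against every strategy

A *resource game* has finitely many resources $i$, each with a polynomial $q_i$ and an asymmetry $\mu_i$ as in (1). It has finitely many commodities $w$, each with demand $r_w$, autonomy fraction $\alpha$, and its own finite set of routes. Route $k$ has a constant $b_k\ge0$ and *rates* $x_{ki}\in[0,1]$. Loads and route latencies are
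$$z_i=\sum_kx_{ki}(\mu_if^a_k+f^h_k),\qquad E_k=b_k+\sum_ix_{ki}q_i(z_i).$$
The social cost is $\sum_k(f^a_k+f^h_k)E_k$. Outcomes and $\mathrm{PoA}^*$ are defined as before.

A fractional rate can be imitated by using some of many copies of a link. The difficulty is that a planner might then load the copies unevenly or use unintended paths. We exclude both by a random construction with deletion, a standard device [14].

**Proposition 5.** For every resource game with positive optimal cost, there is a sequence of network instances whose $\mathrm{PoA}^*$ has limit inferior at least that of the game. These instances have the same $\alpha$, degree at most $d$, and asymmetries among the $\mu_i$.

*Proof.* Suppose there are $I$ resources and $K$ routes, and let $r=\max_wr_w$. Take integers $m,n$, and put $N=mn$.

*Construction.* For each resource $i$, create $m$ layers of $n$ links, each with polynomial $q_i/m$ and asymmetry $\mu_i$. All these links have distinct endpoints. Fix an order of the $mI$ layers. Replace commodity $w$ by $N$ O/D pairs, each with its own terminals and demand $r_w/m$.

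For each such pair $\nu$ and each route $k$ of $w$, build a *designated path* $(\nu,k)$. In each layer of resource $i$, it picks a uniformly random link with probability $x_{ki}$, and no link otherwise. All choices are independent. Join the origin, the picked links in order, and the destination by private connectors. The first connector has latency $b_k$, and the others have latency zero.

Let $\chi^k_{\nu l}$ indicate that $(\nu,k)$ uses $l$. We want, for every $k$ and $i$,
$$\Big|\sum_{\nu,l}y_\nu y'_l\Big(\chi^k_{\nu l}-\frac{x_{ki}}n\Big)\Big|\le N\sqrt m\quad\text{for all }y,y'\in[0,1]^N. \tag{12}$$
Here $\nu$ ranges over the pairs having route $k$, and $l$ over the links of resource $i$. By bilinearity it suffices to check the $4^N$ pairs of 0/1 vectors. For each of them, the sum consists of $Nm$ independent centered terms with ranges of length at most one. By Hoeffding's inequality, (12) fails somewhere with probability at most $2KI\,4^Ne^{-2N}$, which tends to zero.

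*Deletion.* Call a pair *bad* if it has a path that is not designated, or if one of its designated paths uses a link lying on more than $2Km+1$ designated paths. By the Chernoff bound, the second event has probability at most $KIm\,e^{-Km/3}$.

For the first event, form the bipartite multigraph of pairs and resource links, with one edge for each use of a link by a designated path. A path of $\nu$ that is not designated switches between designated paths at one or more distinct links, and at most $mI$ times. These switches give a closed trail through $\nu$. So $\nu$ lies on a cycle of length $2j\le2mI$. For fixed $m$, there are $O(n^{2j-1})$ possible such cycles, each present with probability at most $n^{-2j}$. The first event therefore has probability $O(1/n)$.

Let $m\to\infty$, with $n$ sufficiently large in terms of $m$. By Markov's inequality, some realization satisfies (12) and has $o(N)$ bad pairs. Delete these pairs and their connectors. The remaining pairs have only designated paths, and every feasible flow has loads at most $3Kr$.

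*Comparison.* Take any feasible flows $(s,t)$, extended by zero to the deleted pairs. Put $S_k=\frac1n\sum_\nu s_{\nu k}$ and $T_k=\frac1n\sum_\nu t_{\nu k}$. Let $z_i,E_k$ be the loads and route latencies of $(S,T)$ in the resource game. Let $z_l,E_{\nu k}$ be the loads and path latencies of $(s,t)$ in the network.

Apply (12) with $y_\nu=m(\mu_is_{\nu k}+t_{\nu k})/r$, taking for $y'$ the indicator of $\{z_l>z_i\}$ and then its complement. Summing over $k$ gives
$$\sum_l|z_l-z_i|=O(N/\sqrt m)$$
over the links of resource $i$. Next apply (12) with $y'_l$ proportional to $q_i(z_l)$, and with $y$ the indicator of each sign of the deviation. This gives
$$\sum_\nu\Big|\frac1m\sum_l\chi^k_{\nu l}q_i(z_l)-\frac{x_{ki}}N\sum_lq_i(z_l)\Big|=O(N/\sqrt m).$$
Each $q_i$ is Lipschitz on $[0,3Kr]$, so $\sum_\nu|E_{\nu k}-E_k|=O(N/\sqrt m)$. Since path flows are at most $r/m$, the value $C(s,t)/n$ differs from the cost of $(S,T)$ by $o(1)$, uniformly over flows.

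If $(s,t)$ is an outcome, the same estimate gives $\sum_kT_k(E_k-E_{k'})\le o(1)$, where $k'$ is any route and $k$ ranges over the routes of its commodity. Thus every limit point of $(S,T)$ is an outcome of the resource game. Finally, let each remaining pair split its demand as an optimum of the game does. This shows that $C^{\rm opt}/n$ is at most the optimal cost of the game plus $o(1)$. ∎

### C. The optimal guarantees

**Theorem 1.** For every $\mu\in(0,1]$,
$$\rho^{\rm any}(\mu)=\frac1{\psi_\mu(1)}.$$
For $d=1$, this equals $1+1/(\mu+2\sqrt\mu)$.

Moreover, put $A=\psi_\mu(1)$ and $\omega_l=A+(1-A)\mu_l$. Suppose autonomous cars use shortest paths for the costs $\omega_le_l$, while human drivers use shortest paths for $e_l$. Such equilibria exist, and each costs at most $C^{\rm opt}/A$.

*Proof.* The upper bound is Proposition 2 with $\alpha=0$.

For the lower bound, let $x$ minimize $\varphi_\mu$. Take a link with asymmetry $\mu$ and latency $\big(z/(\mu(1-x)+x)\big)^d$ at load $z$. A fully autonomous pair of demand $1-x$ must use this link. A fully human pair of demand $x$ may use it or a private link of constant latency $1$. In the only outcome, everyone uses the shared link, at cost $1$. Moving the human drivers to their private link gives cost $\varphi_\mu(x)$.

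For $d=1$ and $y=x/(1-x)$, we have $1/\varphi_\mu(x)=1+y/(\mu+\mu y+y^2)$, which is largest at $y=\sqrt\mu$.

The weighted equilibria solve a variational inequality with a continuous map on a compact convex set, so they exist. Let $(s,t)$ be one, with loads $z_l=\mu_ls_l+t_l$. The equilibrium conditions of the two classes give
$$\begin{aligned}
A\,C(s,t)&\le\sum_l\big[A(s_l+t_l)+\omega_l(\hat a_l-s_l)+\hat h_l-t_l\big]q_l(z_l)\\
&=\sum_l\big[\omega_l\hat a_l+\hat h_l-(1-A)z_l\big]q_l(z_l).
\end{aligned}$$
It remains to bound each term by $R_l(\hat a_l,\hat h_l)$. If $z_l\ge\mu_l\hat a_l$, this is (9) with $B=0$ and human flow $z_l-\mu_l\hat a_l$. Otherwise the term is at most $(\hat a_l+\hat h_l)q_l(\mu_l\hat a_l)$. This is at most $R_l(\hat a_l,\hat h_l)$, because with $p=\mu_l^{j/(j+1)}$,
$$(a+h)(\mu_la)^j\le(pa+h)(pa)^j\le(pa+h)^{j+1}.\qquad∎$$

In this lower bound the planner has no choice to make. With a common autonomy fraction, every route open to human drivers is also open to autonomous cars, and this is where we use Proposition 5. Define
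$$\Gamma(\alpha,\mu,\bar\mu):=\min_{u,v\in[0,1]}\Big[\frac{(\tau\alpha u+\varepsilon v)^{d+1}}{(\varepsilon+\alpha\min\{\mu u,\bar\mu v\})^d}+\alpha(1-u)+\varepsilon(1-v)\Big].$$

**Theorem 2.**

a) If $\alpha\le1/(1+\mu^{1/3})$, then $\rho^{\rm hom}(\alpha,\mu)=1/\Gamma(\alpha,\mu,\mu)$.

b) If $\alpha\le1/2$ and $\mu\ge(d+1)^{-1/d}$, then $\rho(\alpha,\mu)=1/\Gamma(\alpha,\mu,1)$.

In each case, the guarantee is attained by a mixture $s^\theta$ whose weight depends only on $\alpha$, $\mu$ and $d$.

*Proof.* Put $\bar\mu=\mu$ in a) and $\bar\mu=1$ in b). Both hypotheses give $\alpha/\varepsilon\le\bar\mu^{-1/3}$. The statements coincide at $\mu=1$, so in a) we assume $\mu<1$.

*Step 1: choice of $\theta$.* Replace the inner minimum in $\Gamma$ by a variable $M$ subject to $M\le\mu u$ and $M\le\bar\mu v$. This gives a smooth convex program with linear constraints. At a solution, let
$$D=\varepsilon+\alpha M,\qquad X=\frac{\tau\alpha u+\varepsilon v}D,$$
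and take $\kappa,\lambda$ as in (4). Increasing $v$ from $(u,v)=(0,0)$ lowers the objective. Hence $\Gamma<1$, $X>0$ and $M=\min\{\mu u,\bar\mu v\}$.

The derivative in $M$ is $-\lambda\alpha$. So the two constraints have multipliers $\lambda\alpha\theta$ and $\lambda\alpha(1-\theta)$ for some $\theta\in[0,1]$. Put
$$\gamma=(1-\theta)\alpha/\varepsilon,\qquad P'=\kappa\tau-\lambda\mu\theta,\qquad Q'=\kappa-\lambda\bar\mu\gamma.$$
The optimality conditions say that $P'\ge1$ if $u<1$, and $P'\le1$ if $u>0$. The same holds for $Q'$ and $v$. Complementary slackness gives $M=\theta\mu u+(1-\theta)\bar\mu v$, and so $\alpha uP'+\varepsilon vQ'=X^{d+1}D+\lambda\varepsilon$. It follows that
$$X^{d+1}(D+d\varepsilon)\le\alpha u+\varepsilon v, \tag{13}$$
$$\Gamma=\alpha\min\{P',1\}+\varepsilon\min\{Q',1\}-\lambda\varepsilon. \tag{14}$$

*Step 2: location of the solution.* We claim that
$$X\le\tau/\mu,\qquad\alpha\bar\mu X\le\varepsilon,\qquad v<1. \tag{15}$$
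Since $\alpha u+\varepsilon v\le XD/\tau$, inequality (13) gives $X^d\le1/\tau=(\tau/\mu)^d$. In a), it follows that $\alpha\mu X\le\alpha\tau<\alpha\mu^{1/3}\le\varepsilon$. In b), we have $D+d\varepsilon\ge1$, so (13) gives $X\le1$ and hence $\alpha X\le\varepsilon$.

Suppose $v=1$. Then $X\ge1$. In a), we get $Q'\ge\kappa-\lambda\mu\alpha/\varepsilon>\kappa-\lambda/X=X^d\ge1$, contradicting $v>0$. In b), we get $D+d\varepsilon\ge1+\alpha\mu u>\alpha u+\varepsilon$, contradicting (13). This proves (15).

Thus $Q'\ge1$. With $P=\min\{P',1\}$, equation (14) becomes $\Gamma=\alpha P+\varepsilon(1-\lambda)$.

*Step 3: two sign conditions.* We claim that
$$\Gamma\alpha\le\varepsilon,\qquad\Gamma\theta\le P. \tag{16}$$
We have $\mu\alpha/\varepsilon\le\min\{1,\varepsilon^2/\alpha^2\}$. Evaluating the objective at $(1,0)$ therefore gives
$$\Gamma\le\varepsilon+\alpha(\mu\alpha/\varepsilon)^d\le\varepsilon+\varepsilon^2/\alpha=\varepsilon/\alpha.$$

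The second condition is clear if $u<1$, since then $P=1$. It is also clear if $\theta=0$. Otherwise $\mu=M\le\bar\mu v<\bar\mu$. So we are in case b), with $\mu\le v<1$, $P=P'$ and $Q'=1$. The last equation reads $(1-\theta)\alpha=\varepsilon F(X)$, where
$$F(X)=\frac{(d+1)X^d-1}{dX^{d+1}}.$$
The function $F$ is concave on $(0,1]$, with $F(\mu)\ge0$ and $F(1)=1$. Also $X-\mu\ge\alpha(\tau-\mu^2)/(\varepsilon+\alpha\mu)\ge0$, because $v\ge\mu$. Using $\alpha\le\varepsilon$, we obtain
$$1-\theta\ge\frac\varepsilon\alpha\cdot\frac{X-\mu}{1-\mu}\ge\frac{\tau-\mu^2}{1-\mu^2}.$$
Since $\tau\ge\mu$ and $\tau\ge(d+1)^{-1/(d+1)}>2/3$,
$$\theta\le\frac{1-\tau}{1-\mu^2}\le\frac1{1+\tau}\le\tau.$$
Therefore $P\ge\theta(\kappa-\lambda)$. As $\mu\le X\le1$, we have $\kappa\ge\max\{1,\lambda\}$. Thus $P\ge0$ and $P\ge\theta(1-\lambda)$, which give $\Gamma\theta\le\alpha P+\varepsilon P=P$.

*Step 4: upper bound.* By (4), conditions (6) hold with $\beta=\theta$ and $Q=1$. Moreover $\gamma\le\bar\mu^{-1/3}\le\bar\mu^{-1/2}$. At an outcome of $s^\theta$, Proposition 1 gives $R\ge\alpha PL_a+\varepsilon L_h-\lambda\varepsilon L$. By (5) and (16),
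$$\begin{aligned}
R-\Gamma C&\ge\alpha(P-\Gamma\theta)L_a+\big(\varepsilon-\Gamma\alpha(1-\theta)\big)L_h-\varepsilon(\lambda+\Gamma)L\\
&\ge\big(\alpha P+\varepsilon(1-\lambda)-\Gamma\big)L=0.
\end{aligned}$$

*Step 5: lower bound.* Take two resources with asymmetries $\mu$ and $\bar\mu$ and polynomials $(z/c_1)^d$ and $(z/c_2)^d$, where
$$c_1=\tau\alpha u/X,\qquad c_2=\varepsilon v/X.$$
One commodity of unit demand has four routes:

- $U$ uses resource 1 at rate $u$ and has constant $1-u$;
- $V$ uses resource 2 at rate $v$ and has constant $1-v$;
- $Y_1$ and $Y_2$ use resources 1 and 2, respectively, at rate $1$ with no constant.

If $c_i=0$, omit resource $i$ and route $Y_i$. Sending the autonomous cars on $U$ and the human drivers on $V$ costs exactly $\Gamma$.

We have $c_1+c_2=\varepsilon+\alpha M$. By (15), each $c_i\ge\alpha M$, and hence each $c_i\le\varepsilon$.

Suppose that in some outcome the smallest resource latency is $\eta<1$. Every human driver then uses, at rate $1$, a resource of latency $\eta$. If only one resource has that latency, its load is at least $\varepsilon\ge c_i$, a contradiction. If both do, their total load is at least $\varepsilon+\alpha M=c_1+c_2$, because each unit of autonomous flow adds at least $M$ on any route. This is again a contradiction.

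So every route has latency at least $1$ in every outcome, and $\mathrm{PoA}^*\ge1/\Gamma$. Proposition 5 transfers this bound to networks. ∎

The next theorem covers all autonomy fractions.

**Theorem 3.** For fixed $d$, as $\mu\to0$,
$$\rho(\alpha,\mu)=\frac{1+o(1)}{g(\alpha)+\psi_\mu(1-\alpha)}\qquad\text{uniformly in }\alpha\in(0,1).$$
The best of the three strategies in Proposition 4 attains this guarantee.

*Proof.* It suffices to treat sequences of parameters with $\mu\to0$. Each such sequence has a subsequence falling into one of the four cases below. Write $g=g(\alpha)$ and $\psi=\psi_\mu(\varepsilon)$. Let $x\in(0,\varepsilon]$ attain $\psi$, and note that $x\le\psi$.

In Cases 1–3 we have $\varepsilon/\mu\to\infty$, so $\psi\to0$ by (7). Then $x\to0$ and $\mu/x\to0$, and
$$x+(\mu/x)^d=(1+o(1))\psi.$$

These three cases share a construction with a parameter $\Lambda\ge1$. Resource 1 has asymmetry $\mu$ and polynomial $\Lambda(z/x)^d$. A *side commodity* of demand $x/\varepsilon$ chooses between resource 1 at rate $1$ and a constant route of latency $\Lambda$. Its human demand is $x$, so resource 1 has latency at least $\Lambda$ in every outcome.

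A *main commodity* has a route $U$ that uses resource 1 at rate $1$. Its other routes involve resource 2, which has asymmetry $1$. We write $q_1,q_2$ for the current resource latencies.

In the *reference flow*, all autonomous cars use resource 1 at rate $1$. The side commodity's human drivers use the constant route, and the main commodity's human drivers use a route $V$ specified below. The total autonomous demand will be at most $1+o(1)$. So, apart from $V$, the reference flow costs at most $(1+o(1))\Lambda\psi$.

**Case 1: $\varepsilon$ is bounded away from zero.** Here $\psi=o(g)$, and Proposition 3 gives the upper bound.

For the lower bound, take $\Lambda=\tau^{-1/2}$ and main demand $1$. Let $v$ attain $g$, and give resource 2 the polynomial $(z/(\varepsilon+\alpha v))^d$. Route $V$ uses it at rate $v$ with constant $1-v$, and a third route uses it at rate $1$. The reference flow costs $g+o(1)$.

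In an outcome of cost below $1$, at most $1/\Lambda$ flow uses $U$. If $q_2<1$, all main human drivers outside $U$ use resource 2 at rate $1$. Its load is then at least $\varepsilon+\alpha v-1/\Lambda$. So $q_2\ge1-o(1)$, and every main route has latency at least $1-o(1)$.

**Case 2: $\varepsilon\to0$ and $\varepsilon/\tau\to\infty$.** By (7), the minimizer of $\varphi_\mu$ on $[0,1]$ is $O(\tau)$. Hence eventually $\psi=\psi_\mu(1)$, and $g=\varepsilon^{d+1}$ by (8). Proposition 4 gives the upper bound.

For the lower bound, take $\Lambda=1$, main demand $1$ and $\zeta=(x/\varepsilon)^{1/3}\to0$. Resource 2 has polynomial $z^d$, and $V$ uses it at rate $1$. A third route has rate $\zeta^2$ on resource 1 and rate $1-\zeta$ on resource 2. The reference flow costs at most $\varepsilon^{d+1}+(1+o(1))\psi$.

Consider an outcome in which an amount $y$ of the main flow avoids $U$. Its cost is at least
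$$(1-y)q_1+\big((1-\zeta)y\big)^{d+1}.$$
If $q_1\ge d+1$, this is at least $(1-\zeta)^{d+1}$, because $(d+1)(1-y)+y^{d+1}\ge1$.

If $q_1<d+1$, the load on resource 1 is below $(d+1)x$, which is eventually below $\varepsilon\zeta^2=x/\zeta$. So some main human drivers use $V$. Comparing $V$ with the third route gives $q_2\le\zeta q_1=o(1)$. Hence $y=o(1)$, and the cost is again at least $1-o(1)$.

**Case 3: $\varepsilon=O(\tau)$ and $\varepsilon/\mu\to\infty$.** Here $g=o(\psi)$, and Proposition 2 gives the upper bound.

For the lower bound, take $\Lambda=1$ and main demand $1-x/\varepsilon$, omitting that commodity if its demand is zero. Resource 2 has polynomial $(z/\sqrt\varepsilon)^d$, and $V$ uses it at rate $1$. The reference cost on $V$ is at most $\varepsilon^{1+d/2}=o(\psi)$. The total demand is $1$, and in every outcome all but at most $\sqrt\varepsilon$ of it has latency at least $1$.

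**Case 4: $\varepsilon=O(\mu)$.** Here $\psi$ is bounded away from zero and $g\to0$. Proposition 2 gives the upper bound.

For the lower bound, take unit demand on two parallel links. The first has asymmetry $\mu$ and polynomial $(z/(\mu\alpha+\varepsilon))^d$. The second has constant latency $d+1$. The first link's latency never exceeds $1$, so all human drivers use it.

The marginal social cost of an autonomous car on the first link is at most $d+1$ times its latency. So the best strategy also uses only that link, and it costs $1$. Moving the human drivers to the second link gives cost
$$\alpha\Big(\frac{\mu\alpha}{\mu\alpha+\varepsilon}\Big)^d+(d+1)\varepsilon\le\psi+o(1),$$
because the second term of $\varphi_\mu$ is decreasing.

In each case, every outcome costs at least $1-o(1)$, while the optimum costs at most $(1+o(1))(g+\psi)$. Proposition 5 completes the proof. ∎

**Corollary 1.** For all $\alpha\in(0,1)$ and $\mu\in(0,1]$,
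$$\rho(\alpha,\mu)\asymp\begin{cases}
\varepsilon^{-(d+1)}&\text{for }\ \tau^{1/(d+1)}\le\varepsilon<1,\\
\mu^{-d/(d+1)}&\text{for }\ \tau\le\varepsilon\le\tau^{1/(d+1)},\\
(1+\varepsilon/\mu)^d&\text{for }\ 0<\varepsilon\le\tau.
\end{cases}$$

*Proof.* For $\mu$ below some $\mu_0(d)$, combine Theorem 3 with (7). For $\mu\ge\mu_0$, we have $1\le\rho\le1/\psi_{\mu_0}(1)$, and the right side also lies between positive constants. ∎

For fixed $\alpha$, Proposition 3 keeps the optimal guarantee bounded as $\mu\to0$. SCALE does not have this property.

**Proposition 6.** Fix $\alpha\in(0,1)$. As $\mu\to0$, there are homogeneous instances with two O/D pairs and common fraction $\alpha$ in which SCALE costs $\Omega(\mu^{-d/(d+1)})$ times as much as every equilibrium where both classes route selfishly.

*Proof.* The two pairs can reach a shared link with polynomial $(z/\tau)^d$ through connectors of latency zero. The first pair has demand $1$ and a private link of constant latency $4\tau/\alpha$. The second has demand $\tau/\varepsilon$ and a private link of constant latency $1$. Every selfish equilibrium costs at most $(4/\alpha+1/\varepsilon)\tau$.

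For small $\mu$, putting all autonomous cars on the shared link and all human drivers on their private links costs at most $(4\varepsilon/\alpha+2)\tau$. So every optimum sends at least $\alpha/2$ of the first pair's flow over the shared link, and SCALE sends at least $\alpha^2/2$. The second pair's human drivers keep that link's latency at least $1$. Hence SCALE costs at least $\alpha^2/2$. ∎

We end by comparing our values with known ones.

a) As $\alpha\to1$ with $\mu$ fixed, $\psi_\mu(\varepsilon)\to1$. Hence $\rho(\alpha,\mu)\to1$ by Proposition 2.

b) As $\alpha\to0$, both $g$ and $\Gamma$ tend to $1-\xi$. Proposition 3 and Theorem 2a) give $\rho(\alpha,\mu)\to1/(1-\xi)$ for every $\mu$. For $d=1$ this is $4/3$, whereas the bound in [1] tends to $4\mu/(4\mu-1)$ or to infinity.

c) For $d=\mu=1$, the minimum in $\Gamma$ is at $u=v=\sqrt\varepsilon/(1+\sqrt\varepsilon)$, and $1/\Gamma$ equals (3).

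d) For $d=1$ and $\alpha=\mu=1/2$, Theorem 2b) gives $\rho\approx1.367$, against the bound of about $1.52$ in [1]. The weight is $\theta\approx0.13$, so most autonomous cars follow the routes that the relaxed optimum assigns to human drivers. Theorem 2a) gives $\rho^{\rm hom}(1/2,1/3)=3/2$, against the bound $2$ in [1].

## V. Conclusion and Future Work

For polynomial latencies and a common autonomy fraction, we determined the best worst-case guarantee of Stackelberg routing up to a constant depending on $d$. We also determined it asymptotically for small $\mu$, and exactly in the two ranges of Theorem 2. For unrestricted fractions we determined it exactly. The growth of the ratio with $\alpha$ need not mean that travel times rise. It measures how much of the possible benefit of platooning cannot be secured by routing the autonomous cars alone.

The exact values of $\rho$ and $\rho^{\rm hom}$ at fixed $\mu<1$ outside the ranges of Theorem 2 are not settled here. Proposition 5 uses many O/D pairs, so better guarantees may hold for a single pair or for restricted geometries. It would also be useful to know how much a planner gains by choosing which O/D pairs receive the autonomous cars.
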